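\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{Download time and stability of distributed storage systems with recovery traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a distributed storage system in which every node failure triggers repair downloads that share FIFO queues with requests for hot and cold files. Requests go to uniformly chosen nodes under the least loaded $k$ out of $d$ policy. A failed node completes the requests it already holds, but serves no later one until it is repaired. We identify an effective load $\rho^*$, strictly larger than the offered load, that decides stability when the number of nodes is large. Such systems are unstable if $\rho^*>1$. If $\rho^*<1$ they are stable under a nearly necessary moment condition, and we obtain the limiting download and repair time distributions. The cavity equation then has a continuum of solutions, and we prove that the system selects the smallest. If a repair needs all of its helpers, large systems are unstable once repair traffic exceeds $23.2\%$ of capacity. If service times have tail index $\alpha>1$ and a repair can skip $s$ helpers, large systems are unstable at every positive load when $s<1/(\alpha-1)$, and stable at small loads when $s>1/(\alpha-1)$.
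\end{abstract}

\section{Introduction}
A distributed storage system (DSS) protects files by spreading redundant fragments over many nodes. Popular (hot) files are usually replicated and the other (cold) files are erasure coded. When a node fails, its lost fragments are rebuilt from data sent by other nodes, called helpers. Regenerating codes \cite{Dimakis10} minimize the volume of this recovery traffic. The volume falls as the number of helpers grows, so bandwidth alone favors using every surviving node that stores the file.

Download times have been bounded or computed for many models without repair; see \cite{Joshi14,Li18} and the survey \cite{Aggarwal20}. Repair has been studied for its effect on durability \cite{Luby16}, and under a given node availability \cite{Jiekak12}, where it was observed that the number of helpers should be adapted to that availability. Hellemans, Yardi and Bodas \cite{HYB21} derived the download time of hot and cold files when a fixed fraction of the nodes is available. They left two problems open: to include recovery traffic, and to let nodes return to service when their repair ends. Together these effects create a feedback. A repair waits in the queues, the failed node is blocked meanwhile, and this delays other requests, including other repairs.

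In this work we solve a model with both effects, for general service times and a large number $N$ of nodes. We keep the FIFO queues, uniform placement and LL($d,k$) policy of \cite{HYB21}. We assume that a failure spares the requests already at the node and that no data is lost permanently. Theorem~\ref{thm:main} gives the stability threshold and the limiting download time distribution. Its positive part needs a moment condition that excludes only borderline tails. Corollaries~\ref{cor:tails} and~\ref{cor:all} show that the number of helpers a repair can do without may matter more than its bandwidth, and may decide whether a large system can carry any load at all.

The cavity method for LL($d,k$) \cite{Bramson12,Hellemans19} was justified by Shneer and Stolyar \cite{Shneer21} using conservation of work, which also supplies the boundary condition in \cite{HYB21}. Stolyar \cite{Stolyar22} treats a system that does not conserve work, but there a job still adds at most its own size to a queue. In our model a failure can copy an arbitrarily large workload from one node to another, and work balance no longer singles out a solution. The closest results concern particles that jump to each other's positions. For pairwise jumps, the speed of the particle system converges to that of a branching process \cite{Groisman19,Baryshnikov23}; see also \cite{Berestycki24} for convergence of a stationary profile and \cite{Jonckheere26} for the travelling waves of such models. Our threshold is not in general a branching speed. We determine it, and the stationary distribution, with a Lyapunov function built from a solution of the cavity equation. The exponent in Corollary~\ref{cor:tails} matches the one found by Alfaro and Coville \cite{Alfaro17} for a deterministic equation with linear dispersal. We also borrow the sliding method \cite{Berestycki91}, the use of supersolutions to bound wave speeds \cite{Hadeler75}, $L^1$ comparison for conservation laws \cite{Kruzhkov70}, and the form of the optimized certainty equivalent \cite{BenTal07}. The versions we need are proved below.

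\subsubsection*{Organization}
Section~\ref{sec:model} sets up the model and the cavity equation. Section~\ref{sec:main} states and proves the results. Section~\ref{sec:num} applies them to specific codes, and Section~\ref{sec:concl} lists what remains open.

\section{System Model and Preliminaries}\label{sec:model}
There are $N$ nodes, each with a FIFO queue served at unit speed. Requests have a type $i\in\{h,c,r\}$, for hot, cold and repair. A type $i$ request is copied to $d_i$ distinct nodes. The first $k_i\ge1$ copies able to start are served and the others are canceled, with ties broken uniformly. The served copies share one service time, distributed as $X_i>0$ with $\E X_i<\infty$ and independent of everything else. We call $X_i$ \emph{light-tailed} if it has a finite exponential moment, as do the shifted phase-type variables of \cite{HYB21}. Put $s_i=d_i-k_i$.

Hot and cold requests arrive in Poisson streams of rates $\lambda_hN$ and $\lambda_cN$ and pick their nodes uniformly. Both are stored with redundancy, so $s_h,s_c\ge1$. A type with rate zero is dropped from all sums and conditions.

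Each node fails at the points of a Poisson process of rate $\gamma>0$. A failure immediately issues $\ell\ge1$ repair requests, one per lost fragment. They go to disjoint uniformly chosen sets of $d_r$ other nodes. Put $\lambda_r=\gamma\ell$, and call $s=s_r\ge0$ the number of \emph{spare helpers}. The \emph{repair time} $T$ runs until all $\ell$ requests are complete. The failed node still serves the copies that reached it before the failure, as when a disk is lost but data already buffered for transmission survives. Later copies cannot start there until the repair ends; they wait, unless canceled. A node may fail again during a repair, and each failure is repaired separately.

Let the workload $W_n(t)$ be the time that a copy reaching node $n$ at time $t$ would wait before it could start. Workloads decrease at unit rate until they reach zero, and jump at two kinds of \emph{events}.
\begin{itemize}
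\item A hot or cold request adds $X_i$ to the $k_i$ smallest of its $d_i$ workloads. Its download time $R_i$ is the largest of these $k_i$ new values.
\item A failure of node $n$ does the same for each of its $\ell$ repair requests. Then $T$ is the largest of their download times, and $W_n$ becomes $\max\{W_n,T\}$.
\end{itemize}
An event involves at most $D=\max\{d_h,d_c,1+\ell d_r\}$ nodes. The offered load is $\rho=\sum_i\lambda_ik_i\E X_i$. We call the system \emph{stable} if it empties almost surely from every state and the cycles between successive emptyings have finite mean. It then converges to a unique stationary distribution.

\subsubsection*{The cavity process method}
For $x\in[0,1]$ define
\[
f_i(x)=\E(\mathrm{Bin}(d_i,x)-s_i)^+,\qquad g_i(x)=\Pp\{\mathrm{Bin}(d_i,x)>s_i\},\qquad \phi(x)=1-(1-x)^\ell .
\]
If workloads exceed a level independently with probability $x$, then $f_i(x)$ is the mean number of serving nodes above that level, and $g_i(x)$ is the probability that there is one. With $K=\binom{d_r}{s+1}$,
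\begin{equation}\label{eq:der}
f_i'(x)=d_i\Pp\{\mathrm{Bin}(d_i-1,x)\ge s_i\},\qquad g_r'(x)=(s+1)Kx^s(1-x)^{k_r-1}.
\end{equation}
Thus $f_i$ is convex and strictly increasing from $0$ to $k_i$, and $f_i'(0)=0$ if $s_i\ge1$.

A \emph{profile} is a nonincreasing function $u:\mathbb R\to[0,1]$. If workloads are independent with complementary distribution function (CCDF) $u$, the rate per node of jumps across level $w$ is
\begin{equation}\label{eq:A}
\A u(w)=\sum_i\lambda_i\E\big[f_i(u(w-X_i))-f_i(u(w))\big]+\gamma(1-u(w))\,\phi\big(\E g_r(u(w-X_r))\big).
\end{equation}
We use this formula for every profile. The operator $\A$ commutes with shifts, and each of its terms is nonnegative. Let $\Gamma(x)=\gamma(1-x)\phi(g_r(x))$, which is positive on $(0,1)$, and let $\Lambda=\gamma+\sum_i\lambda_ik_i$. Since $f_i$, $g_r$ and $\phi$ are increasing and Lipschitz, all profiles $u,v$ satisfy
\begin{gather}
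\Gamma(u(w))\le\A u(w)\le\Lambda,\label{eq:low}\\
\A u(w)-\A v(w)\le C|u(w)-v(w)|+C\sum_i\E(u-v)^+(w-X_i).\label{eq:coop}
\end{gather}
Here and below, $C$ is a finite constant that may change between occurrences and never depends on $N$ or on the state.

The cavity equation for nodes of speed $\sigma>0$ is the integro-differential equation
\begin{equation}\label{eq:IDE}
-\sigma u'(w)=\A u(w)\quad\text{for a.e. }w>0,\qquad u(0)=a,\qquad u=1\text{ on }(-\infty,0),
\end{equation}
where $a\in[0,1]$. To solve it, replace the right side by $(\A\hat u)^+$, where $\hat u$ is $u$ clipped to $[0,1]$. This is Lipschitz in the supremum norm on $(-\infty,w]$. Picard iteration gives a unique Lipschitz solution on $[0,\infty)$, continuous in $(\sigma,a)$ uniformly on bounded intervals. The solution is nonincreasing, so $\A\hat u\ge0$ and the positive part is redundant. Write $u_{\sigma,a}$ for the clipped solution.

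For $a<1$, \eqref{eq:low} leaves two possibilities. The solution is \emph{proper} if it stays positive and tends to zero. It is \emph{terminating} if it reaches zero at a finite point $L$. In the second case $\E f_r(\hat u(w-X_r))>0$ just after $L$, so the unclipped solution becomes negative. The set of terminating pairs $(\sigma,a)$ is therefore open. It contains every pair with $a=0$, whereas $u_{\sigma,1}\equiv1$.

\subsubsection*{The finite system}
Let $\bar F^N_t(w)$ be the fraction of nodes with $W_n(t)>w$. In a state with this empirical profile equal to $u$, let $\A_Nu(w)$ be the expected rate at which events increase $u(w)$. If events sampled nodes with replacement, this rate would be $\A u(w)$. Sampling without replacement amounts to conditioning on an event of probability $1-O(1/N)$, and the number of nodes crossing $w$ lies in $[0,D]$. Hence
\begin{equation}\label{eq:AN}
|\A_Nu-\A u|\le C/N,\qquad \A_Nu\le(1+C/N)\A u .
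\end{equation}
For fixed $z$, the process $\bar F^N_t(z-t)$, $0\le t\le z$, changes only at events, where it increases by at most $D/N$. Therefore
\begin{equation}\label{eq:char}
\bar F^N_t(z-t)=\bar F^N_0(z)+\int_0^t\A_N\bar F^N_\tau(z-\tau)\,d\tau+M_t,
\end{equation}
where $M$ is a martingale with $\E M_t^2\le Ct/N$.

\section{Main Results}\label{sec:main}
Define the \emph{effective load}
\[
\rho^*=\inf\{\sigma>0:\ u_{\sigma,a}\text{ is proper for some }a\in(0,1)\},
\]
with $\inf\emptyset=\infty$. Scaling $(\lambda_h,\lambda_c,\gamma)$ by a factor scales $\A$, and hence $\rho^*$, by that factor.

A \emph{$\sigma$-supersolution} is a profile $U$ that equals $1$ on $(-\infty,0)$, is positive and Lipschitz on $[0,\infty)$, tends to zero, and satisfies $-\sigma U'\ge\A U$ a.e.\ on $(0,\infty)$.

\begin{proposition}\label{prop:comp}
\emph{(a)} If a $\sigma$-supersolution exists, then $\rho^*\le\sigma$.

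\emph{(b)} For $\sigma>\rho^*$, the values of $a$ that give proper solutions form an interval $[a^*(\sigma),1)$ with $a^*(\sigma)>0$. The solution $U_\sigma=u_{\sigma,a^*(\sigma)}$ lies above every terminating solution of speed $\sigma$ and below every $\sigma$-supersolution. It is nonincreasing in $\sigma$.
\end{proposition}
\begin{proof}
Let $U$ be a $\sigma$-supersolution and let $u=u_{\sigma,a}$ terminate at $L$. We claim that $u<U$ on $[0,\infty)$. Suppose not, and let $y\ge0$ be the least shift for which $v=u(\cdot+y)\le U$. Then $v(w_0)=U(w_0)$ for some $w_0\in[0,L-y)$. This holds by assumption if $y=0$, and by minimality and compactness otherwise. On $[w_0,L-y]$, \eqref{eq:coop} gives
\[
\sigma(U-v)'\le\A v-\A U\le C(U-v).
\]
By Gronwall's inequality $U(L-y)=v(L-y)=0$, a contradiction.

Since $u_{\sigma,a}\to1$ as $a\uparrow1$, the claim shows that $u_{\sigma,a}$ is proper for $a$ near $1$. This proves (a). A proper $u_{\sigma,a}$ is a $\sigma'$-supersolution for all $\sigma'\ge\sigma$. The claim at $w=0$ then shows that $u_{\sigma',a'}$ is proper for $a\le a'<1$. Openness of the terminating set gives the interval in (b). The remaining statements follow from the claim, because $U_\sigma$ is both a supersolution and a limit of terminating solutions.
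\end{proof}

\begin{theorem}\label{thm:main}
\emph{(i)} Suppose $\rho^*>1$. Fix $q<1$ and $0<\delta<\rho^*-1$. For all large $N$ and every initial state, almost surely at least $qN$ workloads exceed $\delta t$ at all large times $t$.

\emph{(ii)} Suppose $\rho^*<1$. If $s\ge1$, suppose also that
\begin{equation}\label{eq:mom}
\E X_i^{1+\beta}<\infty\quad\text{for all $i$ and some }\beta>1/s .
\end{equation}
Then the system is stable for all large $N$. Let $\bar F=U_1$ be the smallest proper solution of \eqref{eq:IDE} with $\sigma=1$. In steady state, for every $w\ge0$ and as $N\to\infty$, we have $\E|\bar F^N(w)-\bar F(w)|\to0$ and
\begin{equation}\label{eq:down}
\Pp\{R_i>w\}\to\E g_i(\bar F(w-X_i)),\qquad \Pp\{T>w\}\to\phi\big(\E g_r(\bar F(w-X_r))\big).
\end{equation}
If all $X_i$ are light-tailed, then $\E R_i$ and $\E T$ converge to the integrals of these limits over $w\ge0$.
\end{theorem}

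\begin{remark}
Integrating \eqref{eq:IDE} for a proper solution gives
\[
\sigma a=\rho+\gamma\int_0^\infty(1-u(w))\,\phi\big(\E g_r(u(w-X_r))\big)\,dw .
\]
This is the work balance, and its last term is the capacity lost by blocked nodes. Every $a\in[a^*(\sigma),1)$ satisfies it, so it cannot serve as a boundary condition. By \eqref{eq:low}, $|u'|\le\Lambda/\sigma$, and the last term is at least $\int_0^\infty\Gamma(u(w))\,dw\ge(\sigma/\Lambda)\int_0^a\Gamma$. Letting $a\uparrow1$ and $\sigma\downarrow\rho^*$ shows that $\rho^*>\rho$.
\end{remark}

The proof of the theorem takes the next five steps.

\subsubsection*{Tail behavior}
Put $\kappa(\theta)=\lambda_rd_r(2\E e^{\theta X_r}-1)$. The next result shows, among other things, that $\rho^*<\infty$ already forces the moments in \eqref{eq:mom} to be finite for every $\beta<1/s$.

\begin{proposition}\label{prop:tail}
Let $u=u_{\sigma,a}$ be proper.

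\emph{(a)} If $s\ge1$, then $\limsup_{w\to\infty}\lambda_rKw\,u(w)^s\le\sigma/s$, and $\Pp\{X_i>w\}=O(w^{-1-1/s})$ for all $i$.

\emph{(b)} If $s=0$ and $\sigma'>\sigma$, there are $0<\theta<\theta'$ with $\kappa(\theta)<\sigma'\theta$ and $\E e^{\theta'X_i}<\infty$ for all $i$.
\end{proposition}
\begin{proof}
For $w\ge0$ we have $\A u(w)\ge\lambda_i(k_i-f_i(a))\Pp\{X_i>w\}$. Integration gives
\begin{equation}\label{eq:force}
\E(X_i-w)^+\le Cu(w).
\end{equation}
Also $-\sigma u'\ge\Gamma(u)$, and $\Gamma(x)\sim\lambda_rKx^{s+1}$ as $x\to0$.

(a) It follows that $\sigma(u^{-s})'\ge(1-o(1))s\lambda_rK$, which is the first claim. The second follows from \eqref{eq:force} and $w\Pp\{X_i>2w\}\le\E(X_i-w)^+$.

(b) Now $u$ decays at least exponentially. Choose $x_0>0$ with $\Pp\{X_r\ge2x_0\}>0$. As $\phi(x)\ge x$ and $g_r(x)\ge x$, we have $\A u(w)\ge u(w-2x_0)/C$. Integrating over $[w,w+x_0]$ gives $u(w)\ge u(w-x_0)/C$, so the decay is at most exponential. Hence
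\[
\theta^*=\sup\Big\{\theta:\int_0^\infty e^{\theta w}u(w)\,dw<\infty\Big\}\in(0,\infty).
\]
By \eqref{eq:force}, $\E e^{\theta X_i}<\infty$ for $\theta<\theta^*$. Fix $\theta\in(0,\theta^*)$ and $\epsilon\in(0,1)$, and put $X'=\min\{X_r,1/\epsilon\}$. For large $w$ the repair terms of \eqref{eq:A} give
\[
-\sigma u'(w)\ge\lambda_rd_r\big[(2-\epsilon)\E u(w-X')-u(w)\big].
\]
Let $I(L)=\int_L^\infty e^{\theta w}u(w)\,dw$ and $\kappa_\epsilon=\lambda_rd_r[(2-\epsilon)\E e^{\theta X'}-1]$. Multiplying by $e^{\theta w}$ and integrating over $[L,\infty)$ yields $-\sigma I'+\sigma\theta I\ge\kappa_\epsilon I$ for large $L$. Therefore
\[
u(L+1)\le e^{-\theta L}I(L)\le Ce^{-\kappa_\epsilon L/\sigma},
\]
so $\kappa_\epsilon\le\sigma\theta^*$. Letting $\epsilon\to0$ gives $\kappa(\theta)\le\sigma\theta^*$. Take $\theta$ close to $\theta^*$.
\end{proof}

\subsubsection*{Lower bound and instability}
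Terminating solutions give lower bounds for the finite system.

\begin{proposition}\label{prop:sub}
Let $v$ be a profile, let $\sigma>1$, $y\in\mathbb R$ and $t_0>0$, and put $v_t(w)=v(w+y-(\sigma-1)t)$. Suppose that on $[y-(\sigma-1)t_0,\infty)$ the profile $v$ is Lipschitz and $-\sigma v'\le\A v$ a.e. If $\bar F^N_0\ge v_0$, then
\[
\sup_w\E\big(v_{t_0}(w)-\bar F^N_{t_0}(w)\big)^+\le C/\sqrt N,
\]
where $C$ depends only on $t_0$ and the system parameters.
\end{proposition}
\begin{proof}
Let $m(t)$ be the supremum of $\E(v_\tau(w)-\bar F^N_\tau(w))^+$ over $\tau\le t$ and $w\in\mathbb R$. Negative $w$ contribute nothing. Fix $z\ge t$ and put $Z_\tau=v_\tau(z-\tau)-\bar F^N_\tau(z-\tau)$ for $\tau\le t$. By \eqref{eq:AN} and \eqref{eq:char}, $Z+M$ is Lipschitz, starts at or below zero, and has derivative at most
\[
\A v_\tau(z-\tau)-\A\bar F^N_\tau(z-\tau)+C/N .
\]
When $Z+M>0$ we have $|Z|\le Z^++|M|$. Integrate the derivative of $(Z+M)^+$, use \eqref{eq:coop}, and take expectations. This gives $m(t)\le C/\sqrt N+C\int_0^tm$ for $t\le t_0$, and Gronwall's inequality finishes the proof.
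\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Choose $\sigma\in(1+\delta,\rho^*)$ and a positive $a\in(q,1)$ with $a^{-D}\sigma<\rho^*$. Solve $-\sigma v'=\A v$ on $(0,\infty)$ as in Section~\ref{sec:model}, but with $v=a$ on $(-\infty,0]$.

We first show that $v$ reaches zero. Keeping each success with probability $a$ shows that
\[
\Pp\{\mathrm{Bin}(n,ax)\ge j\}\ge a^j\Pp\{\mathrm{Bin}(n,x)\ge j\}.
\]
Together with \eqref{eq:der} and the concavity of $\phi$, this gives $\A(aU)\ge a^D\A U$ for every profile $U$. If $v$ stayed positive, it would tend to zero by \eqref{eq:low}, and $v/a$ would be an $a^{-D}\sigma$-supersolution. This contradicts Proposition~\ref{prop:comp}(a). So $v$ reaches zero at some $L$. Extended by zero, it is Lipschitz on $\mathbb R$ and satisfies $-\sigma v'\le\A v$ a.e.

Let $Q_t$ be the $\lceil aN\rceil$-th largest workload. Note that $t+Q_t$ never decreases. Choose $t_0$ with $\sigma t_0-L>(1+\delta)(t_0+1)$, and put
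\[
z=Q_0+\sigma t_0-L,\qquad Y_t=\bar F^N_t(z-t).
\]
Proposition~\ref{prop:sub} applies with $y=L-Q_0$ and gives $\E(a-Y_{t_0})^+\le C/\sqrt N$. If $Y_{t_0}\ge a/2$ and $Y_{t_0+1}<a$, then \eqref{eq:low}, \eqref{eq:AN} and \eqref{eq:char} give
\[
a-Y_{t_0}\ge\min_{[a/2,a]}\Gamma-C/N-|M_{t_0+1}-M_{t_0}| .
\]
Hence $Y_{t_0+1}\ge a$ with probability at least $1-C/\sqrt N$, whatever the initial state. On that event $t+Q_t$ gains at least $\sigma t_0-L$ during $[0,t_0+1]$. Repeating this over successive intervals and using the strong law,
\[
\liminf_{t\to\infty}\frac{t+Q_t}{t}\ge\Big(1-\frac C{\sqrt N}\Big)\frac{\sigma t_0-L}{t_0+1}\quad\text{a.s.}
\]
The right side exceeds $1+\delta$ for large $N$.
\end{proof}

\subsubsection*{The smallest solution}
Until the end of the proof of the theorem we work under the assumptions of part (ii). Fix $\sigma_0\in(\rho^*,1)$ and a weight $\psi$ on $[0,\infty)$ as follows.
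\begin{itemize}
\item If all $X_i$ are light-tailed, take $\psi(w)=e^{\theta w}$, where $\E e^{\theta'X_i}<\infty$ for all $i$ and some $\theta'>\theta>0$. If $s=0$, require also $\kappa(\theta)<\sigma_0\theta$. By Proposition~\ref{prop:tail}(b), this case always applies when $s=0$ and such a $\theta$ exists.
\item Otherwise $s\ge1$, and we take $\psi(w)=(1+w)^\beta$ with $\beta$ from \eqref{eq:mom}.
\end{itemize}
In both cases $\psi(0)=1$, $\psi(w+x)\le\psi(w)\psi(x)$, $\E\int_0^{X_i}\psi<\infty$ and $\E[\psi(w+X_i)-\psi(w)]\le C\psi'(w)$. Integrals without limits are over $w\in[0,\infty)$. For $x\in[0,1]$ define
\[
b(w,x)=\sum_i\lambda_if_i'(x)\E[\psi(w+X_i)-\psi(w)]+(s+1)\lambda_rKx^s\,\E\psi(w+X_r).
\]
This is nondecreasing in $x$ and at most $C\psi(w)$. For every $B$ there is an $L$ such that
\begin{equation}\label{eq:b}
b(w,x)\le\sigma_0\psi'(w)\qquad\text{if }w\ge L\text{ and }x\le B/\psi(w).
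\end{equation}
Indeed, for the exponential weight $b/\psi$ depends only on $x$. As $x\to0$ it tends to $\kappa(\theta)$ if $s=0$ and to $0$ if $s\ge1$. For the polynomial weight, $f_i'(x)\to0$ and $x^s\psi(w)=o(\psi'(w))$, because $\beta s>1$.

\begin{proposition}\label{prop:L1}
Let $u,v$ be profiles with $v=1$ on $(-\infty,0)$, and let $S$ be $\{u>v\}$ or $\{u\ge v\}$. For every finite $z>0$,
\[
\int_0^z\psi\,\one_S\,(\A u-\A v)\,dw\le\int_0^zb(w,u(w))\,(u-v)^+\,dw .
\]
\end{proposition}
\begin{proof}
Put $\Delta_i=(f_i(u)-f_i(v))^+$ and $\Delta=(g_r(u)-g_r(v))^+$. Both vanish on $(-\infty,0)$. At every $w$,
\[
\one_S(\A u-\A v)(w)\le\sum_i\lambda_i\E[\Delta_i(w-X_i)-\Delta_i(w)]+\lambda_r\E\Delta(w-X_r).
\]
On $S$ this holds because $1-u\le1-v$ and $\phi$ is increasing and $\ell$-Lipschitz. Off $S$ we have $\Delta_i(w)=0$, so the right side is nonnegative. Multiply by $\psi$, integrate, and use
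\[
\int_0^z\psi(w)\Delta(w-x)\,dw\le\int_0^z\psi(w+x)\Delta(w)\,dw
\]
and its analogue for $\Delta_i$. Finally, \eqref{eq:der} gives $\Delta_i\le f_i'(u)(u-v)^+$ and $\Delta\le(s+1)Ku^s(u-v)^+$.
\end{proof}

\begin{proposition}\label{prop:min}
\emph{(a)} For $\sigma\ge\sigma_0$ we have $\int\psi'U_\sigma<\infty$. Consequently $\psi(w)U_\sigma(w)\to0$ and $\int\psi|U_\sigma'|<\infty$.

\emph{(b)} $U_\sigma\to U_1$ pointwise as $\sigma\uparrow1$.
\end{proposition}
\begin{proof}
(a) By monotonicity it suffices to treat $\sigma_0$. Let $b_0$ be $b$ without the factor $s+1$. Let $u=u_{\sigma_0,a}$ with $a<a^*(\sigma_0)$, so that $u$ terminates and $u\le U_{\sigma_0}$. Using $\phi(x)\le\ell x$, $f_i(x)\le xf_i'(x)$ and $g_r(x)\le Kx^{s+1}$, we get
\[
\sigma_0\int\psi'u\le\sigma_0\int\psi|u'|\le\int\psi\,\A u\le\sum_i\lambda_i(k_i+1)\E\int_0^{X_i}\psi+\int b_0(w,U_{\sigma_0}(w))\,u .
\]
Consider $\limsup_{w\to\infty}b_0(w,U_{\sigma_0}(w))/\psi'(w)$. For the exponential weight it is $\kappa(\theta)/\theta$ or $0$. For the polynomial weight it is at most $\sigma_0/(s\beta)$, by Proposition~\ref{prop:tail}(a). In every case it is below $\sigma_0$. The part of the last integral over large $w$ can thus be absorbed on the left, which bounds $\int\psi'u$ uniformly in $a$. Let $a\uparrow a^*(\sigma_0)$ and use Fatou's lemma. The two consequences follow from monotonicity of $U_\sigma$ in $w$ and integration by parts.

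(b) As $\sigma\uparrow1$, $a^*(\sigma)$ decreases to some $\tilde a$, and $U_\sigma\to\tilde u=u_{1,\tilde a}$. Here $U_1\le\tilde u\le U_{\sigma_0}$. Take $L$ from \eqref{eq:b} with $B=\sup\psi U_{\sigma_0}$. Let $y\ge0$ be the least shift for which $v=\tilde u(\cdot+y)\le U_1$ on $[0,L]$. If $y=0$, then $\tilde a=a^*(1)$ and we are done. Suppose $y>0$.

The function $p=(v-U_1)^+$ vanishes on $(-\infty,L]$. Proposition~\ref{prop:L1} and \eqref{eq:b} give
\[
\int_0^z\psi'p-\psi(z)p(z)=-\int_0^z\psi p'\le\sigma_0\int_0^z\psi'p .
\]
Letting $z\to\infty$ and using (a) shows that $p\equiv0$. Thus $v\le U_1$ everywhere. By minimality of $y$ the two functions touch at some $w_0\in[0,L]$. As in Proposition~\ref{prop:comp}, Gronwall's inequality shows that they agree on $[w_0,\infty)$.

Let $w_1$ be the infimum of the $w$ such that they agree on $[w,\infty)$. We have $w_1\ge0$, because $v<1=U_1$ on $[-y,0)$. For a.e.\ $w>w_1$ we have $\A v(w)=\A U_1(w)$, while each term of $\A v(w)$ is at most the matching term of $\A U_1(w)$. Since $f_r$ is strictly increasing, $v(w-X_r)=U_1(w-X_r)$ almost surely. By Fubini's theorem and right continuity, $v=U_1$ on $[w_1-x,\infty)$ for some $x>0$. This contradicts the choice of $w_1$.
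\end{proof}

\subsubsection*{Workload distribution}
We now construct the Lyapunov function. Fix $\sigma\in[\sigma_0,1)$ and $\eta\in(0,1)$, and write $U=U_\sigma$. In this step constants may depend on $\sigma$ but not on $\eta$. For a state with empirical profile $u$ and for $y\ge0$, put $u^y=u(\cdot+y)$, $p_y=(u^y-U)^+$ and
\[
J(y)=\int\psi p_y,\qquad \Phi(x)=x+\eta^{-2}\int_x^{x+\eta}J(y)\,dy,\qquad V=\min_{x\ge0}\Phi(x).
\]
Let $\xi$ be the smallest minimizer. Roughly, $V$ is the distance by which $U$ must be moved to the right to cover $u$. Events should move this cover at speed $\sigma$ at most, while service moves it back at speed $1$. By the \emph{drift} of $V$ we mean its upper right derivative between events plus the expected rate of its jumps.

\begin{proposition}\label{prop:drift}
In every state,
\begin{equation}\label{eq:cover}
u(w+\xi+\eta)\le U(w)+\eta/\psi(w)\qquad(w\ge0).
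\end{equation}
For all $N\ge N_0(\sigma,\eta)$, the drift of $V$ is at most $C\eta-(1-\sigma)\one\{\xi>0\}$.
\end{proposition}
\begin{proof}
\emph{The minimizer.} Define
\[
P(y)=p_y(0)+\int\psi'p_y+\int\psi|U'|\one\{p_y>0\}.
\]
For any number $x$ and any $w\ge0$,
\begin{equation}\label{eq:ftc}
\psi(w)(x-U(w))^+=(x-U(0))^++\int_0^w\big[\psi'(x-U)^++\psi|U'|\one\{x>U\}\big].
\end{equation}
Insert this with $x=u(z)$ in $J(y)=\int_y^\infty\psi(z-y)(u(z)-U(z-y))^+dz$. Fubini's theorem gives $J(y)=\int_y^\infty P$. Taking instead $x=u^y(w)$ in \eqref{eq:ftc} and using that $u$ is nonincreasing gives
\begin{equation}\label{eq:sup}
\psi(w)p_y(w)\le P(y).
\end{equation}
Put $\pi=\eta^{-2}\int_\xi^{\xi+\eta}P$. Then $\Phi'(\xi)=1-\pi$, so $\pi\le1$, with equality if $\xi>0$. In particular $P(y_1)\le\eta$ for some $y_1\in[\xi,\xi+\eta]$. With \eqref{eq:sup} this proves \eqref{eq:cover}.

It follows that $u^y\le B/\psi$ on $[0,\infty)$ for all $y\ge\xi$, where $B=\psi(1)(1+\sup\psi U)$. Take $L$ from \eqref{eq:b} for this $B$. By \eqref{eq:low}, $|U'|$ is bounded away from zero on $[0,L]$. So $p_{y_1}$ is positive on a subset of $[0,L]$ of measure at most $C\eta$, and it is at most $\eta$ there. Since $p_y$ is monotone in $y$ and $\psi\ge1$,
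\begin{equation}\label{eq:bulk}
\int_0^Lp_y\le\int_0^Lp_{y_1}+|J(y)-J(y_1)|\le C\eta^2\qquad(\xi\le y\le\xi+\eta).
\end{equation}

\emph{Service.} A time $t$ without events replaces $J(y)$ by $J(y+t)$. It therefore replaces $V$ by $\min_{x\ge t}\Phi(x)-t$. This is locally Lipschitz in $t$ and at most $\Phi(\xi+t)-t$. Service thus contributes at most $-\pi$ to the drift.

\emph{Events.} Let $\tilde U=(U-D/N)^+$ on $[0,\infty)$ and $\tilde U=1$ on $(-\infty,0)$. Then, a.e.\ on $[0,\infty)$,
\begin{equation}\label{eq:tilde}
\A\tilde U\le(1+C/N)\A U=(1+C/N)\sigma|U'| .
\end{equation}
To see this, compare the terms of \eqref{eq:A}. When $X_i\le w$, the difference of the values of $f_i$ does not increase, by convexity. When $X_i>w$, it increases by at most $C/N$ and was at least $k_i-f_i(U(0))>0$. In the last term use $\tilde U\le U$ and $1-U\ge1-U(0)>0$.

Fix $y\in[\xi,\xi+\eta]$. An event raises $u$ by at most $D/N$, so it can raise $p_y$ only on $S=\{u^y\ge\tilde U\}$. By \eqref{eq:AN}, Proposition~\ref{prop:L1} and \eqref{eq:tilde}, events increase $J(y)$ at an expected rate of at most
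\[
(1+C/N)\Big[\sigma\int\psi|U'|\one_S+\int b(w,u^y(w))\,(u^y-\tilde U)^+\Big].
\]
We have $(u^y-\tilde U)^+\le p_y+\min\{U,D/N\}$. By \eqref{eq:b} and \eqref{eq:bulk}, the bracket is therefore at most $\sigma P(y)+C\eta^2+\epsilon_N+H(y)$, where
\[
\epsilon_N=\frac CN+\int\psi'\min\{U,D/N\},\qquad H(y)=\int\psi|U'|\one\{u^y\le U\le u^y+D/N\}.
\]
Proposition~\ref{prop:min}(a) gives $\epsilon_N\to0$. To bound $H$, split its integral at $w=m$ and substitute $z=w+y$ in the part with $w\le m$. For fixed $z$, the integral of $|U'|$ over $\{w:u(z)\le U(w)\le u(z)+D/N\}$ is at most $D/N$. Hence
\[
\int_\xi^{\xi+\eta}H(y)\,dy\le(m+1)\psi(m)\frac DN+\int_m^\infty\psi|U'| .
\]
Choosing first $m$ and then $N$ large makes this arbitrarily small, uniformly in the state.

For large $N$, events therefore increase $\Phi(\xi)$, with $\xi$ held fixed, at an expected rate of at most $\sigma\pi+C\eta$. A jump of $V$ is nonnegative and at most the jump of $\Phi(\xi)$. The total drift is at most $C\eta-(1-\sigma)\pi$, which proves the claim.
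\end{proof}

\begin{proof}[Proof of stability and workload convergence in Theorem~\ref{thm:main}(ii)]
The function $V$ is finite and nonnegative, and its jumps have a bounded expected rate. Dynkin's formula and Proposition~\ref{prop:drift} give, from every initial state,
\begin{equation}\label{eq:avg}
\limsup_{t\to\infty}\frac1t\int_0^t\Pp\{\xi_\tau>0\}\,d\tau\le C\eta .
\end{equation}
Take $\eta$ so small that the right side is below $1$, and let $N\ge N_0(\sigma,\eta)$. If $\xi=0$ then $u\le B/\psi$. A nonzero value of $u$ is at least $1/N$, so all workloads are then below a constant $w_N$. The system empties if no event occurs for a time $w_N$. Hence, from every initial state, the lower limit of the time-averaged probability of being empty is at least some $c_N>0$. The empty state is thus reached with probability at least $c_N$ from every state, and so almost surely. By the renewal-reward theorem its cycles have finite mean. This proves stability.

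In steady state, \eqref{eq:cover} and \eqref{eq:avg} give $\E(\bar F^N_0(w+\eta)-U_\sigma(w))^+\le C\eta$ for $w\ge0$. By \eqref{eq:char}, $\bar F^N_\eta(w)-\bar F^N_0(w+\eta)$ is nonnegative with mean at most $C\eta$. So $\E(\bar F^N(w)-U_\sigma(w))^+\le C\eta$. Let $N\to\infty$, then $\eta\to0$, then $\sigma\uparrow1$. Proposition~\ref{prop:min}(b) yields
\[
\E(\bar F^N(w)-\bar F(w))^+\to0 .
\]

For the other direction take $a<a^*(1)$. For $\sigma>1$ close to $1$, the solution $v=u_{\sigma,a}$ terminates at some $L$. Apply Proposition~\ref{prop:sub} with $y=L$ and $t_0=L/(\sigma-1)$. Then $v_0$ vanishes on $[0,\infty)$, so every initial state is allowed, and $v_{t_0}=v$. In steady state, therefore, $\E(u_{\sigma,a}(w)-\bar F^N(w))^+\to0$. Letting $\sigma\downarrow1$ and $a\uparrow a^*(1)$ gives $\E(\bar F(w)-\bar F^N(w))^+\to0$.
\end{proof}

\subsubsection*{Download time distribution}
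It remains to pass from workloads to download and repair times.

\begin{proof}[End of the proof of Theorem~\ref{thm:main}(ii)]
Poisson events see the stationary state. Given that state, the probabilities of $R_i>w$ and $T>w$ are within $C/N$ of the expressions in \eqref{eq:down} with $\bar F^N$ in place of $\bar F$. Bounded convergence proves \eqref{eq:down}.

For the means we have $\psi(w)=e^{\theta w}$. Fix $\sigma$ and $\eta$ so that the drift of $V$ is at most $-(1-\sigma)/2$ when $\xi>0$. Constants may now depend on $\eta$. From $\int\psi'u^{y_1}\le\int\psi'U+P(y_1)$ we get
\begin{equation}\label{eq:exp}
\frac1N\sum_ne^{\theta(W_n-\xi)^+}\le C .
\end{equation}
In particular $V\le C$ when $\xi=0$.

Consider an event. Let $m$ be the largest $(W_n-\xi)^+$ among its nodes, and let $X$ be its largest service time. Given the state these are independent, and \eqref{eq:exp} gives $\E e^{\theta m}\le C$ and $e^{\theta m}\le CN$. The event changes at most $D$ workloads and takes none of them above $\xi+m+X$. Evaluating the new $\Phi$ at $\xi$ and at $\xi+X$ shows that the jump of $V$ satisfies
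\[
0\le\Delta V\le\min\big\{CN^{-1}e^{\theta(m+X)},\ X+C\big\}.
\]
So $N\E(\Delta V)^j\le C$ for $j=2,3$. The drift of $V^3$ is then at most $3V^2$ times the drift bound for $V$, plus $C(V+1)$. This is at most $C-V^2/C$. Dynkin's formula, localized to bounded $V$, gives $\E V^2\le C$ in steady state. Since $\xi\le V$, \eqref{eq:exp} gives $N^{-1}\sum_n\E W_n^2\le C$. Thus $R_i$ and $T$ have second moments bounded in $N$, and their means converge.
\end{proof}

\subsubsection*{Choice of the repair code}
We now determine when the effective load is finite.

\begin{corollary}\label{cor:tails}
For $s=0$, $\rho^*<\infty$ if and only if all $X_i$ are light-tailed. For $s\ge1$, $\rho^*<\infty$ if and only if $\Pp\{X_i>w\}=O(w^{-1-1/s})$ for all $i$.

In particular, suppose $\max_i\Pp\{X_i>w\}=\Theta(w^{-\alpha})$ with $\alpha>1$. If $s<1/(\alpha-1)$, then for any fixed positive rates all sufficiently large systems are unstable. If $s>1/(\alpha-1)$, they are stable once the rates are scaled down by a suitable factor independent of $N$.
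\end{corollary}
\begin{proof}
Necessity is Proposition~\ref{prop:tail}. For sufficiency we use Proposition~\ref{prop:comp}(a) and
\[
\A U(w)\le\sum_i\lambda_id_i\E[U(w-X_i)-U(w)]+\lambda_r\E g_r(U(w-X_r)).
\]
Taking $U(w)=\min\{1,e^{-\theta w}\}$ gives, for every $s$ and every $\theta>0$,
\begin{equation}\label{eq:upper}
\rho^*\le\frac1\theta\Big[\sum_i\lambda_id_i(\E e^{\theta X_i}-1)+\lambda_r\|g_r'\|_\infty\E e^{\theta X_r}\Big].
\end{equation}
This settles $s=0$. For $s\ge1$ take $U(w)=(1+w)^{-1/s}$ on $[0,\infty)$, so that $U^{s+1}=s|U'|$. Splitting according to whether $X_i\le w/2$ gives
\[
\E[U(w-X_i)-U(w)]\le C|U'(w)|\,\E X_i+\Pp\{X_i>w/2\}\le C|U'(w)| .
\]
Also $\E g_r(U(w-X_r))\le KU(w)^{s+1}+d_r\E[U(w-X_r)-U(w)]$. Hence $\A U\le C|U'|$ and $\rho^*<\infty$. The last two claims follow from Theorem~\ref{thm:main} and the scaling of $\rho^*$.
\end{proof}

\begin{corollary}\label{cor:all}
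Let $s=0$, and let $\rho_r=\lambda_rd_r\E X_r$ be the load offered by repairs. Then
\[
\rho^*\ge\inf_{\theta>0}\frac{\kappa(\theta)}\theta\ge c_0\rho_r,\qquad c_0=\min_{x>0}\frac{2e^x-1}{x}=4.311\ldots
\]
The first inequality is an equality if $\lambda_h=\lambda_c=0$. For all service time distributions, large systems are unstable if $\rho_r\ge0.232$.
\end{corollary}
\begin{proof}
The inequalities follow from Proposition~\ref{prop:tail}(b) and Jensen's inequality. The equality follows from \eqref{eq:upper}, since $\|g_r'\|_\infty=d_r$. The last claim is Theorem~\ref{thm:main}(i).
\end{proof}

\section{Numerical results}\label{sec:num}
The values below come from the closed forms above, and all stability statements refer to large $N$. Examples 2 and 3 use the $(9,6)$ minimum storage regenerating code considered in \cite{HYB21}, with file size $1$. A lost fragment has $d_r=8$ possible helpers. If the code is designed to use $k_r\in\{6,7,8\}$ of them, each sends $1/(6(k_r-5))$ units \cite{Dimakis10}.

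\subsubsection*{Example 1}
Take $s=0$ and no read traffic. By Corollary~\ref{cor:all}, the stability threshold is $\rho_r=1/c_0\approx0.232$ for constant $X_r$. For exponential $X_r$ it is $\rho_r=3-2\sqrt2\approx0.172$. A bandwidth count would put both thresholds at $1$.

\subsubsection*{Example 2}
Let $X_r$ equal the amount sent by a helper, and take $\lambda_r=0.55$ with no read traffic. For $k_r=8$, Corollary~\ref{cor:all} gives $\rho^*$ exactly. For $k_r=7$ we use \eqref{eq:upper} with $\theta=7.2$ and $\|g_r'\|_\infty=8(6/7)^6$. Table~\ref{tab:msr} shows that the code with the least repair bandwidth is unstable, while the code with $31\%$ more repair traffic is stable. The same bounds show that this persists under sufficiently light read traffic with bounded service times.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$k_r$ & $s$ & $X_r$ & Offered load $\rho$ & Effective load $\rho^*$ & Large systems\\
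\hline
$8$ & $0$ & $1/18$ & $0.244$ & $1.054$ & unstable\\
\hline
$7$ & $1$ & $1/12$ & $0.321$ & at most $0.945$ & stable\\
\hline
\end{tabular}
\caption{Two repair designs for a $(9,6)$ code}
\label{tab:msr}
\end{table}

\subsubsection*{Example 3}
Let $\lambda_c>0$, let $X_c$ be Pareto with index $\alpha>1$, and let the other service times be bounded. By Corollary~\ref{cor:tails}, $k_r=8$ is unstable at all positive rates for every $\alpha$. The critical index is $2$ for $k_r=7$ and $3/2$ for $k_r=6$. At $\alpha=1.8$, the only design that can carry a positive load is $k_r=6$, which downloads a whole file's worth of data for each repair.

\section{Conclusion}\label{sec:concl}
We have found the stability threshold and the download time distribution of a large DSS in which repairs queue with reads and nodes resume service when repaired. Both are determined by the cavity equation: the threshold by its least admissible speed, and the distribution by its smallest proper solution. We have not settled the critical case $\rho^*=1$, nor stability for the borderline tails that make $\rho^*$ finite but violate \eqref{eq:mom}, and we give no rate of convergence in $N$. Crashes that also halt requests already queued, priority for repairs, and permanent data loss lie outside the model and are natural next steps.

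\end{document}
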